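\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The Emax Model with Any Number of Doses]{The Emax Model with Any Number of Doses: Existence of the MLE and the Least Probability of Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimate (MLE) of the Emax dose-response model may fail to exist. Aletti, Flournoy, May and Tommasi characterized its existence for three-point designs. They left open the case of more doses, and asked whether merging two interior doses makes failure less likely. We treat all designs. We reduce the likelihood equations for $M$ doses to an explicit polynomial of degree at most $3M-8$, and we characterize the sample means for which the MLE exists under every allocation of the units. We then find the least probability of failure over all designs with $n$ observations, up to a factor $1+o(1)$. Four doses always achieve it. Three doses achieve it if and only if the half-maximal dose, measured from the lowest admissible dose, is at least half the length of the dose range. Below this threshold every three-point design is exponentially worse.
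\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The three-parameter Emax model is a standard description of a response that increases with the dose and then levels off \citep[see, e.g.,][]{Dette2010}. Its likelihood need not attain a maximum, because a straight line or a step may fit the data better than every Emax curve.

\citet{Aletti2025} analyzed this phenomenon for designs with three doses. They proved that the MLE exists exactly when the three sample means are strictly increasing and strictly concave, and they gave it in closed form. They also found numerically that the D-optimal design nearly minimizes the probability of non-existence among the three-point designs they considered. Their formula comes from interpolating the three means, which is not possible in general with more doses. They left larger designs open, and singled out the following question: if two consecutive interior doses are merged into one, does the probability of non-existence go up or down?

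Other work bears on parts of the problem. For the two-parameter Michaelis--Menten model, \citet{Hadeler2007} used Chebyshev's sum inequality to obtain sufficient conditions for existence, which hold for monotone concave data. Comparing the sum of squares with its limits at the boundary is the existence-level method \citep[see][]{Demidenko2008,Jukic2020}. For binary responses, \citet{Zhang2025} compare the failure rates of the MLE and of modified estimators by simulation.

Our first aim is to extend the three-point theorem to any number $M$ of doses. Theorem~\ref{th:MLE} gives an exact existence criterion and computes the MLE from one explicit polynomial. Theorem~\ref{th:shape} shows what the increasing concave shape means for general $M$: it is necessary and sufficient for the MLE to exist under every allocation of the units.

Our second aim is to minimize the probability of non-existence over all designs, including those whose number of doses grows with the sample size. Theorem~\ref{th:design} gives this minimum up to a factor $1+o(1)$, with explicit designs that achieve it. It also shows that the answer to the merging question changes at a sharp threshold. The optimal constant is the value of the T-optimality criterion of \citet{Atkinson1975} for the Emax curve against a line. The link between that criterion and uniform approximation is known \citep{DetteTitoff2009}. What we prove is that it governs the existence of the MLE, and that a fourth dose is sometimes needed to reach it.

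Section~\ref{sec:model} fixes the notation. Section~\ref{sec:MLE} deals with the existence and computation of the MLE, and Section~\ref{sec:prob} with the probability of failure. Section~\ref{sec:concl} collects the practical consequences. Two auxiliary results are proved in the Appendix.

\section{Model and Notation}\label{sec:model}

Responses at doses $x\in[a,b]$ are independent and Gaussian, with variance $\sigma^2$ and mean $\theta_0+\theta_1x/(x+\theta_2)$. As in \citet{Aletti2025}, all the increasing concave branches of hyperbola on $[a,b]$ are admitted, so that $\theta_2>-a$.

\subsection{Standardized Parameters and Limit Curves}

Replace the dose by $(x-a)/(b-a)$. The design space becomes $[0,1]$ and the \emph{Emax curves} become
\begin{equation}\label{eq:model}
\eta(x)=\alpha+\beta\,\frac{x}{x+t},\qquad \alpha\in\mathbb R,\quad \beta>0,\quad t=\frac{\theta_2+a}{b-a}>0 .
\end{equation}
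The nondecreasing lines and the steps $\alpha+\beta\mathbf 1_{x>0}$, $\beta\ge0$, are pointwise limits of Emax curves. We call them \emph{limit curves}.

A design $\xi$ has doses $0\le x_1<\dots<x_M\le1$, with $n_i\ge1$ observations at $x_i$. We put $n=\sum n_i$ and $\omega_i=n_i/n$. We always assume $M\ge3$, since otherwise the parameters are not identifiable. The vector of sample means is $y=(y_1,\dots,y_M)$.

\subsection{Geometry Induced by the Design}

We identify a function with the vector of its values at the doses, and set
\[
\ip fg=\sum_i\omega_if_ig_i,\qquad
\Cov(f,g)=\sum_{i<j}\omega_i\omega_j(f_j-f_i)(g_j-g_i).
\]
The symbols $\|\cdot\|$, $\Var$ and $\sd$ have the corresponding meanings. An MLE is an Emax curve that minimizes $\|y-\eta\|$.

For a triple $I=\{i<j<k\}$, let $f[I]$ be the second divided difference of $f$ at $x_i,x_j,x_k$, and put
\[
V_I=(x_j-x_i)(x_k-x_i)(x_k-x_j),\qquad c_I=\omega_i\omega_j\omega_kV_I^2 .
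\]
Thus $\det(1,x,f)_I=V_If[I]$, where the subscript selects the rows in $I$. A vector $f$ is \emph{concave} if $f[I]\le0$ for all $I$.

Let $Rf$ be the residual of $f$ from its least squares line, and let $q=R(x^2)\neq0$. The Cauchy--Binet formula, applied to the matrix of inner products between $(1,x,f)$ and $(1,x,g)$, gives
\begin{equation}\label{eq:CB}
\Var(x)\,\ip{Rf}{Rg}=\sum_Ic_I\,f[I]\,g[I].
\end{equation}
Since $x^2[I]=1$, it follows that
\begin{equation}\label{eq:compare}
0\le m\le |f[I]|\le m'\ \text{ for all }I\quad\Longrightarrow\quad m\|q\|\le\|Rf\|\le m'\|q\| .
\end{equation}
When $x_1=0$ we also use the vector $s$ defined by
\[
s_1=0,\qquad s_j=\frac1{1-\omega_1}\sum_{k\ge2}\frac{\omega_k}{x_k}-\frac1{x_j}\quad(j\ge2).
\]
It satisfies
\begin{equation}\label{eq:s}
(1-\omega_1)\ip ys=\sum_{2\le j<k}\omega_j\omega_k(y_k-y_j)\Big(\frac1{x_j}-\frac1{x_k}\Big).
\end{equation}

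\section{Maximum Likelihood Estimator}\label{sec:MLE}

We begin with a convenient form of the comparison with limit curves used by \citet{Aletti2025}.

\begin{lemma}\label{lem:limit}
Let $\eta$ be an MLE and $\bar\eta$ a limit curve. Then $\|y-\eta\|\le\|y-\bar\eta\|$. If $u=\eta-\bar\eta$ is orthogonal to $\bar\eta$, then
\begin{equation}\label{eq:star}
\|u\|^2\le2\ip yu .
\end{equation}
In particular, \eqref{eq:star} holds for the nonzero concave vector $u=R\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The first claim follows by approximating $\bar\eta$ with Emax curves. If $\ip{\bar\eta}u=0$, then $\|y-\eta\|^2-\|y-\bar\eta\|^2=\|u\|^2-2\ip yu$, which gives \eqref{eq:star}. Finally, $\eta$ is strictly concave and strictly increasing. Hence $R\eta$ is concave and nonzero, and the line $\eta-R\eta$ has positive slope.
\end{proof}

\subsection{An Algebraic Solution of the MLE for Any Design}

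For each triple $I=\{i<j<k\}$ define
\[
A_I=(xy)[I]=x_i\,y[I]+\frac{y_k-y_j}{x_k-x_j},\qquad B_I=-y[I],
\]
and consider the polynomials
\begin{align}
P(t)&=\sum_{i<j}\omega_i\omega_j(x_j-x_i)(y_j-y_i)\prod_{l\ne i,j}(x_l+t),\notag\\
Q(t)&=\sum_{i<j}\omega_i\omega_j(x_j-x_i)^2\prod_{l\ne i,j}(x_l+t)^2,\notag\\
S(t)&=\sum_Ic_I\,(A_I-tB_I)\prod_{l\notin I}(x_l+t)^3.\label{eq:S}
\end{align}
The degree of $S$ is at most $3M-8$. The polynomial $Q$ has degree $2M-4$ and is positive on $[0,\infty)$. Hence $L=P/\sqrt Q$ is continuous on $[0,\infty]$, with $L(\infty)=\Cov(y,x)/\sd(x)$.

\begin{theorem}\label{th:MLE}
For any design, the MLE exists if and only if $S$ has a root $t>0$ such that
\begin{equation}\label{eq:criterion}
L(t)>0\qquad\text{and}\qquad L(t)\ge\max\{L(0),L(\infty)\}.
\end{equation}
In that case the estimates $\hat t$ are the positive roots of $S$ at which $L$ is largest. With $f=x/(x+\hat t)$, the other estimates are
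\[
\hat\beta=\frac{\Cov(y,f)}{\Var(f)},\qquad \hat\alpha=\ip{y-\hat\beta f}1 .
\]
With probability one there is at most one MLE.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:MLE}]
Put $h=h_t=-1/(x+t)$, so that $x/(x+t)=1+th$ and $\partial_th=h^2$. With $G=\prod_l(x_l+t)$ we have $P=G\Cov(y,h)$ and $Q=G^2\Var(h)$. Therefore $L(t)=\Cov(y,h)/\sd(h)$. For fixed $t$, linear regression gives
\[
\inf_{\alpha\in\mathbb R,\ \beta>0}\|y-\eta\|^2=\Var(y)-\max\{L(t),0\}^2 .
\]
The infimum is attained if and only if $L(t)>0$, and then at the stated $\hat\alpha,\hat\beta$. So the MLE exists if and only if the maximum of $L$ on $[0,\infty]$ is positive and is attained in $(0,\infty)$.

Next we compute $L'$. The quantity
\[
\Var(h)^{3/2}L'(t)=\Var(h)\Cov(y,h^2)-\Cov(y,h)\Cov(h,h^2)
\]
is the determinant of the matrix of inner products between $(1,h,y)$ and $(1,h,h^2)$. With $G_I=\prod_{l\in I}(x_l+t)$,
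\[
\det(1,h,h^2)_I=\frac{V_I}{G_I^2},\qquad
\det(1,h,y)_I=\frac{\det(1,x,(x+t)y)_I}{G_I}=\frac{V_I(A_I-tB_I)}{G_I}.
\]
The Cauchy--Binet formula now gives
\begin{equation}\label{eq:Lprime}
L'(t)=S(t)/Q(t)^{3/2}.
\end{equation}
An interior maximizer with positive value is thus a root of $S$ satisfying \eqref{eq:criterion}. Conversely, \eqref{eq:criterion} forces the maximum to be positive and attained at some interior point.

For uniqueness, write $L(t)=\ip y{g_t}$, where $g_t$ is $h_t$ centered and normalized, extended continuously to $[0,\infty]$. The function $y\mapsto\max_t\ip y{g_t}$ is convex, hence differentiable almost everywhere. Each maximizing $g_t$ is a subgradient, so for almost every $y$ there is only one such vector. Moreover, for distinct $t,t'\in(0,\infty)$ we have $((x+t)h_{t'})[I]=(t-t')h_{t'}[I]\ne0$. Thus $h_{t'}\notin\operatorname{span}(1,h_t)$ and $g_t\ne g_{t'}$.
\end{proof}

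\begin{corollary}\label{cor:three}
\leavevmode
\begin{enumerate}
\item[(i)] If $M=3$ and the MLE exists, then it interpolates the means. These are therefore strictly increasing and strictly concave.
\item[(ii)] If the means are strictly concave, then any MLE $\hat t$ is a weighted average of the three-point values $t_I=A_I/B_I$. It lies between the smallest and the largest of the $M-2$ values $t_{\{i,i+1,i+2\}}$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
If $M=3$, the equation $S(\hat t)=0$ says that $(x+\hat t)y$ is affine. Hence $y\in\operatorname{span}(1,h_{\hat t})$, which proves (i).

In (ii) every $B_I$ is positive, so $S(\hat t)=0$ reads $\sum_IW_I(t_I-\hat t)=0$ with all $W_I>0$. If $t$ exceeds every $t_{\{i,i+1,i+2\}}$, then all consecutive second divided differences of $(x+t)y$ are negative. This vector is then strictly concave, every term of \eqref{eq:S} is negative, and $S(t)<0$. The lower bound is symmetric.
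\end{proof}

\begin{remark}
For $M=3$ and $x_1=0$, the root of $S$ is $(y_3-y_2)/(m_1-m_2)$, where $m_j=(y_{j+1}-y_1)/x_{j+1}$. This is the formula of \citet{Aletti2025}. For $M=4$ the equation is at most quartic, so it still has a closed-form solution. The averaging in (ii) is an analogue of Jacobi's classical representation of a linear least squares fit as an average of exact fits to subsets. The degree $3M-8$ agrees with the generic Euclidean distance degree $3d-2$ of the rational normal curve of degree $d=M-2$ \citep{Draisma2016}.
\end{remark}

\begin{remark}
With four doses the MLE can exist for means that are neither monotone nor concave, and it need not be unique. Take the doses $0,\frac13,\frac12,1$, equal weights and $y=(0,1,0,1)$. Then $P$ and $\sqrt Q$ are both positive multiples of $5t^2+4t+1$, so every $t>0$ is an MLE.
\end{remark}

\subsection{Shapes for which the MLE Always Exists}

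In this subsection the lowest admissible dose belongs to the design, that is, $x_1=0$. Three linear inequalities then suffice for existence.

\begin{proposition}\label{prop:linear}
Let $x_1=0$. The MLE exists if $\ip ys>0$, $\ip yq<0$, and $\Cov(y,x/(x+t))>0$ for some $t>0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Only the triples containing the index $1$ contribute to $S(0)$. By \eqref{eq:s},
\[
S(0)=\omega_1(1-\omega_1)\Big(\prod_{l\ge2}x_l\Big)^3\ip ys>0 .
\]
By \eqref{eq:CB}, the coefficient of $t^{3M-8}$ in $S$ is $\sum_Ic_Iy[I]=\Var(x)\ip yq<0$. So, by \eqref{eq:Lprime}, $L$ is strictly increasing near $0$ and strictly decreasing near $\infty$. Its maximum is interior, and it is positive by the third condition.
\end{proof}

The sufficiency part of the next theorem is the Emax counterpart of the result of \citet{Hadeler2007}. The necessity part shows that no weaker condition on the means alone guarantees existence.

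\begin{theorem}\label{th:shape}
Fix the doses, with $x_1=0$, and the means $y$. The MLE exists for every choice of positive integers $n_1,\dots,n_M$ if and only if $y$ is nondecreasing and concave, $y_2<y_M$, and the points $(x_i,y_i)$ are not collinear.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
Suppose that $y$ has the stated shape. Then $\ip ys>0$ by \eqref{eq:s}, $\ip yq<0$ by \eqref{eq:CB}, and $\Cov(y,x/(x+t))>0$ by monotonicity. Proposition~\ref{prop:linear} applies for all weights.

Conversely, suppose that the MLE exists for every allocation. Below, $\epsilon$ is the reciprocal of a large integer.

\emph{Step 1: $y_2\le\dots\le y_M$ and $y_2<y_M$.}
Given an Emax curve $\eta$, let $\bar\eta$ be the step obtained by replacing its values at $x_2,\dots,x_M$ with their weighted mean. Then $u=\eta-\bar\eta$ is nonzero and orthogonal to $\bar\eta$, and $\ip yu$ is a positive multiple of
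\[
H(t)=\sum_{2\le j<k}\omega_j\omega_k(y_k-y_j)(x_k-x_j)\frac{(1+t)^2}{(x_j+t)(x_k+t)} .
\]
By \eqref{eq:star}, there is no MLE if $H\le0$ on $(0,\infty)$. This happens if $y_2=\dots=y_M$. It also happens if $y_j>y_k$ for some $2\le j<k$ and the weights are proportional to $1$ at $j,k$ and to a small $\epsilon$ elsewhere, because the fractions in $H$ lie in $[1,x_2^{-2}]$.

\emph{Step 2: $y$ is concave.}
Suppose that $y[I]>0$ for some $I=\{i<j<k\}$. We may assume $y_j<y_k$. Indeed, if $y_j=y_k$, then $y_i>y_j$. By Step 1 this forces $i=1$ and $y_1>y_2$, and we can use the triple $\{1,2,M\}$ instead. Hence $A_I>0$ and $B_I<0$.

Take weights proportional to $1$ on $I$ and to $\epsilon$ elsewhere. Up to a positive factor,
\[
S=S_0+\epsilon(S_1+\epsilon S_2+\epsilon^2S_3),
\]
where $S_m$ collects the triples with $m$ indices outside $I$. The polynomial $S_0$ is positive on $(0,\infty)$ and has the full degree $3M-8$. So for any $t_0>0$ we have $S>0$ on $[t_0,\infty)$ once $\epsilon$ is small.

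If $i=1$, then $S_0(0)>0$. If $i>1$, then $S_1(0)>0$: only triples containing $1$ contribute, their contributions are nonnegative by Step 1, and that of $\{1,j,k\}$ is positive. In both cases there is $t_0>0$ such that $S>0$ on $(0,t_0]$ for all small $\epsilon$. Thus $S$ has no positive root for small $\epsilon$, contradicting Theorem~\ref{th:MLE}.

\emph{Step 3.} Concavity and $y_2<y_M$ give $y_1<y_2$, so $y$ is nondecreasing. If the points were collinear, then $\ip y{R\eta}=0$ for every $\eta$, contradicting \eqref{eq:star}.
\end{proof}

For $M=3$, Theorem~\ref{th:shape} and Corollary~\ref{cor:three}(i) together give the characterization of \citet{Aletti2025}.

\section{Probability that the MLE Does Not Exist}\label{sec:prob}

Let $\tau$ be the true value of $t$, and let $\Delta>0$ be the true increase of the mean over the dose range. Put
\[
p(x)=\frac{(1+\tau)x}{x+\tau},\qquad \lambda=\frac{\sqrt n\,\Delta}{\sigma},\qquad \ell_n=\log(en).
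\]
Existence is unaffected by increasing affine transformations of the responses. We may therefore assume that
\[
y=p+Z/\lambda ,
\]
where $Z$ is a standard Gaussian vector for the inner product $\ip\cdot\cdot$. We write $F(\xi)$ for the probability that the MLE does not exist. Define
\[
z=\sqrt{\tau(1+\tau)}-\tau\in(0,\tfrac12),\qquad
\rho=\tfrac12-z=\tfrac12\big(\sqrt{1+\tau}-\sqrt\tau\big)^2,
\]
and
\[
\xi^*=\left\{\begin{matrix}0&z&1\\ (1-z)/2&1/2&z/2\end{matrix}\right\}.
\]
One checks that $p'(z)=1$, $p(z)=1-z$ and $z^2=\tau(1-2z)$.

For a probability measure $\xi$ on $[0,1]$, let $T(\xi)$ be the $L^2(\xi)$ distance from $p$ to the lines. For a design, $T(\xi)=\|Rp\|$. The next lemma is an instance of Theorems 2.1 and 2.2 of \citet{DetteTitoff2009}; we include the short proof.

\begin{lemma}\label{lem:T}
We have $|p(x)-x-\rho|\le\rho$ on $[0,1]$. Moreover $T(\xi)\le\rho$, with equality if and only if $\xi=\xi^*$.
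\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
The function $p(x)-x-\rho$ is strictly concave, equals $-\rho$ at $0$ and $1$, and has maximum $\rho$ at $z$. This gives both inequalities. Equality holds exactly when $\xi$ is supported on $\{0,z,1\}$ and this function is orthogonal to $1$ and $x$. These two equations give the weights of $\xi^*$.
\end{proof}

\subsection{Bounds for a Given Design}

The lower bounds must hold for up to $n$ doses, which may be arbitrarily close to one another. They rest on the following deterministic fact: for data near an increasing line, the sign of a single contrast rules out every value of $t$.

\begin{lemma}\label{lem:near}
Let $y=x+\rho+e$ and $w=\|q\|/400$. Suppose that $\ip eq\ge0$ and that $|\ip eu|\le w\|u\|$ for all concave $u$. Then the MLE does not exist.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Suppose that $\eta$ is an MLE. Write $\eta=\alpha+\gamma k_\kappa$, where $k_\kappa=x/(1+\kappa x)$, $\kappa=1/\hat t$ and $\gamma>0$. The vector $v=\eta-x-\rho$ is concave. By Lemma~\ref{lem:limit}, $\|e-v\|\le\|e\|$, so $\|v\|^2\le2\ip ev\le2w\|v\|$. Hence
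\begin{equation}\label{eq:close}
\|\eta-x-\rho\|\le\|q\|/200 .
\end{equation}
Since $k_\kappa[I]=-\kappa/\prod_{i\in I}(1+\kappa x_i)$, \eqref{eq:compare} gives
\begin{equation}\label{eq:curv}
\|Rk_\kappa\|\ge\kappa\|q\|/8\qquad(\kappa\le1).
\end{equation}
The functions $k_\kappa$ and $x^2-x$ are $1$-Lipschitz on $[0,1]$, so
\begin{equation}\label{eq:lip}
\sd(k_\kappa)\le\sd(x),\qquad \|q\|\le\sd(x^2-x)\le\sd(x).
\end{equation}

We first show that $\kappa<1$. Let $D(\kappa)$ be the distance from $x$ to $\operatorname{span}(1,k_\kappa)$. Then $D(\kappa)^2=\Var(x)-L_x(1/\kappa)^2$, where $L_x>0$ is the function $L$ for the data vector $x$. For these data $A_I=1$ and $B_I=0$, so $L_x$ is increasing by \eqref{eq:Lprime}. Thus $D$ is increasing. The ratios $D(1)/\sd(x)$ and $\|Rk_1\|/\sd(k_1)$ are equal, both being the sine of the angle between the centered vectors $x$ and $k_1$. By \eqref{eq:curv} and \eqref{eq:lip}, $D(1)\ge\|q\|/8$. Since $D(\kappa)\le\|q\|/200$ by \eqref{eq:close}, we get $\kappa<1$.

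Next, \eqref{eq:close} and \eqref{eq:lip} give
\[
\gamma\sd(x)\ge\sd(\eta)\ge\sd(x)-\|q\|/200\ge0.995\sd(x),
\]
so $\gamma\ge0.995$.

Finally, $k_\kappa=x-\kappa x^2+\kappa^2r$ with $r=x^3/(1+\kappa x)$, and on $[0,1]$
\[
r''(x)=\frac2\kappa\big(1-(1+\kappa x)^{-3}\big)\in[0,6].
\]
Hence $-Rr$ is concave, and $\|Rr\|\le3\|q\|$ by \eqref{eq:compare}. Apply \eqref{eq:star} and \eqref{eq:curv} to $u=R\eta=\gamma(-\kappa q+\kappa^2Rr)$:
\[
\frac{\gamma^2\kappa^2\|q\|^2}{64}\le\|u\|^2\le2\ip yu=2\ip eu\le2\gamma\kappa^2\ip e{Rr}\le\frac{6\gamma\kappa^2\|q\|^2}{400}.
\]
This gives $\gamma\le0.96$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:bounds}
Let $\xi$ be any design with $n$ observations.
\begin{enumerate}
\item[(a)] If $x_1=0$, then $F(\xi)\le\sum_{j=1}^3\Phi(-\lambda d_j)$, where
\[
d_1=\frac{\ip ps}{\|s\|},\qquad d_2=-\frac{\ip pq}{\|q\|},\qquad d_3=\sd(p).
\]
\item[(b)] $F(\xi)\ge\Phi\big(-\lambda T(\xi)-43\,\ell_n^2\big)$.
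\item[(c)] If $\epsilon=n^2\exp\{-\lambda^2\|q\|^2/(10^6\ell_n)\}<\frac12$, then
\[
F(\xi)\ge\Phi\big(\Phi^{-1}(\tfrac12-\epsilon)-\lambda\rho\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
Part (a) is the union bound for the three conditions of Proposition~\ref{prop:linear}, with $t=\tau$. For the other parts put
\begin{equation}\label{eq:N}
N=\sup\{|\ip Zu|:\ u\text{ concave},\ \|u\|\le1\}.
\end{equation}

(b) Let $C$ be the closed convex cone of concave vectors orthogonal to $1$ and $x$, and let $Z_C$ be the point of $C$ nearest to $Z$. Then $\|Z_C\|^2=\ip Z{Z_C}$, so $\|Z_C\|\le N$. For $u\in C$ we have $\ip{Z_C}u\ge\ip Zu$ by the projection property, and $\ip{Z_C}u\ge0$ by \eqref{eq:CB}. Hence the deterministic vector $v=\sqrt{2\pi}\,E(Z_C)$ satisfies
\[
\ip vu\ge\sqrt{2\pi}\,E\max\{\ip Zu,0\}=\|u\|\qquad(u\in C).
\]
By Lemma~\ref{lem:noise}, $E(N^2)\le12\ell_n^2$. So $\|v\|\le\sqrt{24\pi}\,\ell_n$, and $N\le r:=\sqrt{24}\,\ell_n$ with probability at least $\frac12$.

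Consider data $y'=g+Z/\lambda$ with mean $g=p-Rp-rv/\lambda$. If $N\le r$, then for all $u\in C$,
\[
\lambda\ip{y'}u=\ip Zu-r\ip vu\le0 .
\]
By Lemma~\ref{lem:limit}, the MLE for $y'$ then does not exist. So under the mean $g$ failure has probability at least $\frac12$. Since $\lambda\|p-g\|\le\lambda T(\xi)+24\sqrt\pi\,\ell_n^2$ and $24\sqrt\pi<43$, Lemma~\ref{lem:shift} gives (b).

(c) By Lemma~\ref{lem:noise}, the event $\{\ip Zq\ge0,\ N\le\lambda\|q\|/400\}$ has probability at least $\frac12-\epsilon$. On this event, Lemma~\ref{lem:near} shows that the data $x+\rho+Z/\lambda$ have no MLE. Since $\|p-x-\rho\|\le\rho$, Lemma~\ref{lem:shift} gives (c).
\end{proof}

\subsection{Designs with the Least Probability of Failure}

Let $F_n$ be the infimum of $F(\xi)$ over all designs with $n$ observations and any number $M\ge3$ of doses. Let $F_n^{(3)}$ and $F_n^{(4)}$ be the infima over designs with exactly three and exactly four doses. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

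\begin{theorem}\label{th:design}
Fix $\tau$, $\Delta$ and $\sigma$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For every $\tau>0$,
\[
F_n\ \sim\ F_n^{(4)}\ \sim\ \Phi(-\lambda\rho)=\Phi\Big(-\frac{\sqrt n\,\Delta}{2\sigma}\big(\sqrt{1+\tau}-\sqrt\tau\big)^2\Big).
\]
\item[(ii)] If $\tau\ge\frac12$, that is, $\theta_2+a\ge(b-a)/2$, then $F_n^{(3)}\sim F_n$.
\item[(iii)] If $\tau<\frac12$, there is a constant $\rho_3<\rho$, with $0<\rho_3\le(\sqrt2-1)/2$, such that $F_n^{(3)}\ge\Phi(-\lambda\rho_3)$ for every $n$. In particular, $F_n^{(3)}/F_n$ grows exponentially in $n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:design}]
We use two consequences of the Gaussian tail expansion, valid for positive $d=d(n)$. If $\lambda^2(d-\rho)\to0$, then $\Phi(-\lambda d)\sim\Phi(-\lambda\rho)$. If $\lambda^2(d-\rho)\to\infty$, then $\Phi(-\lambda d)=o(\Phi(-\lambda\rho))$.

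\smallskip
\emph{Step 1: a lower bound for all designs.}
If $T(\xi)\le\rho/2$, Proposition~\ref{prop:bounds}(b) gives $F(\xi)\ge\Phi(-\lambda\rho)$ as soon as $43\ell_n^2\le\lambda\rho/2$.

Suppose that $T(\xi)>\rho/2$. We have $|p[I]|\le K:=(1+\tau)/\tau^2$ for all $I$, so $\|q\|\ge\rho/(2K)$ by \eqref{eq:compare}. In Proposition~\ref{prop:bounds}(c) we then have $\epsilon\le\epsilon_n:=n^2e^{-cn/\ell_n}$, with $c>0$ independent of the design. Hence $F(\xi)\ge\Phi(-\lambda\rho-O(\epsilon_n))$, and $\lambda\epsilon_n\to0$. The two cases together give
\begin{equation}\label{eq:lower}
F_n\ge(1-o(1))\,\Phi(-\lambda\rho).
\end{equation}

\smallskip
\emph{Step 2: three doses when $\tau\ge\frac12$.}
For a design on $\{0,x_2,1\}$, the vectors $s$ and $q$ are positive multiples of
\[
\Big(0,-\frac1{\omega_2},\frac1{\omega_3}\Big)\qquad\text{and}\qquad
\Big(\frac{1-x_2}{\omega_1},-\frac1{\omega_2},\frac{x_2}{\omega_3}\Big).
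\]
Therefore
\begin{equation}\label{eq:d12}
d_1=\frac{1-p(x_2)}{\sqrt{\frac1{\omega_2}+\frac1{\omega_3}}},\qquad
d_2=T=\frac{p(x_2)-x_2}{\sqrt{\frac{(1-x_2)^2}{\omega_1}+\frac1{\omega_2}+\frac{x_2^2}{\omega_3}}}.
\end{equation}
At $\xi^*$, for every $\tau$, we find $d_2=\rho$, $d_3^2=\rho^2+z(1-z)/2>\rho^2$ and $d_1^2=z^3/(2+2z)$. Using $z^2=\tau(1-2z)$,
\begin{equation}\label{eq:threshold}
d_1^2-\rho^2=\frac{(1-z)(2z^2+2z-1)}{4(1+z)}=\frac{(1-z)(1-2z)}{4(1+z)}\,(2\tau-1).
\end{equation}

Let $(\nu_1,\nu_2,\nu_3)$ be integers with sum $n$, each within $1$ of $n$ times the corresponding weight of $\xi^*$. Take these numbers of observations at the doses $0$, $z-n^{-3/4}$ and $1$. By Lemma~\ref{lem:T}, the smooth function $d_2$ of $(x_2,\omega_1,\omega_2)$ has an interior maximum at $\xi^*$. So $d_2=\rho+O(n^{-3/2})$.

Since $p'>0$, lowering the middle dose raises $d_1$ by an amount of order $n^{-3/4}$, while rounding changes it by $O(n^{-1})$. If $\tau\ge\frac12$, then \eqref{eq:threshold} gives $\lambda^2(d_1-\rho)\to\infty$. Also $\lambda^2(d_3-\rho)\to\infty$. Proposition~\ref{prop:bounds}(a) yields $F\le(1+o(1))\Phi(-\lambda\rho)$. With \eqref{eq:lower}, this proves (ii).

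\smallskip
\emph{Step 3: four doses for every $\tau$.}
Consider the designs
\begin{equation}\label{eq:four}
\left\{\begin{matrix}0&\delta&z&1\\ \varepsilon&w_1-\varepsilon&w_2&w_3\end{matrix}\right\},
\end{equation}
with $\delta,\varepsilon>0$ small and $w=(w_1,w_2,w_3)$ near the weight vector $w^*$ of $\xi^*$. The quantities $d_2$ and $d_3$ are smooth in $(\delta,\varepsilon,w)$ near $(0,0,w^*)$. At $\delta=0$ they equal their values for the three-point design on $\{0,z,1\}$ with weights $w$.

The quantity $d_1$ behaves differently. It can be computed from $\delta s$ in place of $s$. The vector $\delta s$ extends smoothly to $\delta=0$, where it equals
\[
(0,\ m-1,\ m,\ m),\qquad m=\frac{w_1-\varepsilon}{1-\varepsilon}.
\]
So $d_1$ extends continuously to $\delta=0$, with
\begin{equation}\label{eq:d1four}
d_1^2=\frac{m\,\big(w_2(1-z)+w_3\big)^2}{(1-\varepsilon)(1-m)} .
\end{equation}
At $(0,0,w^*)$ this is $(1-z)/(4+4z)$, and
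\[
\frac{1-z}{4(1+z)}-\rho^2=\frac{z(1-2z^2)}{2(1+z)}>0 .
\]
Thus $d_1$ and $d_3$ both exceed $\rho$ by a fixed amount near $(0,0,w^*)$.

Now take $1,\ \nu_1-1,\ \nu_2,\ \nu_3$ observations at the doses $0,\ n^{-2},\ z,\ 1$. Rounding changes $d_2$ only to second order, as in Step 2, and $\delta$ changes it by $O(n^{-2})$. So $d_2=\rho+O(n^{-2})$, and Proposition~\ref{prop:bounds}(a) yields $F\le(1+o(1))\Phi(-\lambda\rho)$. With \eqref{eq:lower}, this proves (i).

\smallskip
\emph{Step 4: three doses when $\tau<\frac12$.}
For any three doses $x_1<x_2<x_3$ in $[0,1]$ and any positive weights, put
\[
D_j=\frac{p(x_{j+1})-p(x_j)}{\sqrt{1/\omega_j+1/\omega_{j+1}}}\qquad(j=1,2).
\]
By Corollary~\ref{cor:three}(i), each of the events $y_2\le y_1$, $y_3\le y_2$ and $\ip yq\ge0$ implies failure. Their probabilities are $\Phi(-\lambda D_1)$, $\Phi(-\lambda D_2)$ and $\Phi(-\lambda T)$. Hence $F_n^{(3)}\ge\Phi(-\lambda\rho_3)$, where $\rho_3\le\rho$ is the supremum of $\min\{D_1,D_2,T\}$ over all such doses and weights.

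Suppose that $\rho_3=\rho$, and take a maximizing sequence whose doses and weights converge. The function $T$ is an infimum of continuous functions, hence upper semicontinuous. By Lemma~\ref{lem:T} the limit measure is $\xi^*$. As $\xi^*$ has three atoms, the doses and weights converge to those of $\xi^*$. Then $D_2\to d_1(\xi^*)$, which is less than $\rho$ by \eqref{eq:threshold}. This contradiction shows that $\rho_3<\rho$.

Finally, Minkowski's inequality, convexity and the Cauchy--Schwarz inequality give
\begin{align*}
\Big(\sqrt{\tfrac1{\omega_1}+\tfrac1{\omega_2}}+\sqrt{\tfrac1{\omega_2}+\tfrac1{\omega_3}}\Big)^2
&\ge\big(\omega_1^{-1/2}+\omega_3^{-1/2}\big)^2+\frac4{\omega_2}\\
&\ge\frac8{1-\omega_2}+\frac4{\omega_2}\ge(2\sqrt2+2)^2 .
\end{align*}
The numerators of $D_1$ and $D_2$ add up to at most $1$. So $\min\{D_1,D_2\}\le1/(2\sqrt2+2)=(\sqrt2-1)/2$, which completes the proof of (iii).
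\end{proof}

We can now answer the merging question. By a \emph{fixed design} we mean fixed doses with $n_i/n\to\omega_i>0$. We say that $\xi$ \emph{beats} $\xi'$ if $F(\xi)/F(\xi')\to0$ exponentially in $n$.

\begin{corollary}\label{cor:merge}
If $\tau\ge\frac12$, then $\xi^*$ beats every other fixed design. In particular, it beats every design obtained by splitting its middle dose into two.

If $\tau<\frac12$, there is a fixed four-point design that beats every three-point design. In particular, merging its two interior doses is harmful wherever the merged dose is placed.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
If $\tau\ge\frac12$, then $\min_jd_j(\xi^*)=\rho$ by Step 2, while $T(\xi)<\rho$ for every $\xi\ne\xi^*$. Compare parts (a) and (b) of Proposition~\ref{prop:bounds}.

If $\tau<\frac12$, take \eqref{eq:four} with $w=w^*$ and with $\delta,\varepsilon$ fixed and so small that $\min_jd_j>\rho_3$. This is possible by Step 3. Compare Proposition~\ref{prop:bounds}(a) with Theorem~\ref{th:design}(iii).
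\end{proof}

\begin{remark}\label{rem:eff}
If $\log F\sim-\lambda^2d^2/2$, the sample size needed to reach a vanishing probability of failure is asymptotically proportional to $d^{-2}$. As $\tau\to0$ we have $\rho\to\frac12$. By Theorem~\ref{th:design}(iii), three-point designs then need at least $(1+\sqrt2)^2\approx5.83$ times as many observations as four-point designs, in the limit.

The D-optimal design has equal weights at $0$, $\tau/(1+2\tau)$ and $1$ \citep{Dette2010}. For this design \eqref{eq:d12} gives
\[
d_1^2=\frac1{24},\qquad d_2^2=\frac1{24(1+3\tau+3\tau^2)},
\]
while $d_3^2=\frac16$. Hence $\Phi(-\lambda d_2)\le F\le3\Phi(-\lambda d_2)$. Its sample size relative to the optimum is
\[
\rho^2/d_2^2=\tfrac98+15\rho^2+18\rho^4 ,
\]
which increases from $9/8$ to $6$ as $\tau$ decreases from $\infty$ to $0$.
\end{remark}

\begin{remark}
The gain is visible in small samples. The example of \citet{Aletti2025} has $b=150$, $\theta_1=0.467$, $\theta_2=50$, $\sigma=0.1$ and $n=18$; we round their $a=0.001$ to $0$. They report a failure probability of $2.47\%$ for the D-optimal design. Here $\tau=z=\frac13$ and $\lambda\approx14.86$. Take $1,5,9,3$ observations at the doses $0,\ 150\delta,\ 50,\ 150$. As $\delta\to0$, \eqref{eq:d1four} gives $d_1^2\to15/136$, while $d_2^2\to1/36$ and $d_3^2\to5/36$. The upper bound of Proposition~\ref{prop:bounds}(a) tends to about $0.66\%$.
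\end{remark}

\section{Practical Guidelines and Conclusions}\label{sec:concl}

Once the data are collected, no iterative search over the three parameters is needed. One computes the positive roots of $S$ and checks \eqref{eq:criterion}. This either returns the MLE or proves that there is none.

At the design stage, suppose that a guess for $\tau$ is available and that the aim is to obtain a finite estimate.
\begin{itemize}
\item If $\tau\ge\frac12$, use $\xi^*$, with the middle dose slightly lowered when $\tau=\frac12$. Further doses bring no asymptotic gain.
\item If $\tau<\frac12$, start from $\xi^*$ and move most of the lowest-dose group to a slightly higher dose, as in \eqref{eq:four}.
\item For any proposed design containing the lowest dose, Proposition~\ref{prop:bounds}(a) gives an explicit guarantee at the actual sample size.
\end{itemize}

These designs are locally optimal, since they depend on $\tau$, and their optimality is asymptotic in $n$. The criterion concerns existence only. A finite estimate need not be a precise one, so in practice this criterion should be weighed against D-efficiency.

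\appendix

\section{Auxiliary results}

The first lemma bounds the noise along concave directions, uniformly over all designs. Bounds of this type are familiar in shape-restricted regression, and \citet{Bellec2018} has a sharper one for the second moment. The elementary version below is enough here.

\begin{lemma}\label{lem:noise}
For every design with $n$ observations, the variable $N$ in \eqref{eq:N} satisfies
\[
\Pr(N>r)\le n^2e^{-r^2/(6\ell_n)}\quad(r>0),\qquad E(N^2)\le12\,\ell_n^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $W$ be the maximum of $|\ip Z{\mathbf 1_J}|/\|\mathbf 1_J\|$ over all nonempty runs $J$ of consecutive doses. There are at most $n^2$ runs, so $\Pr(W>r)\le n^2e^{-r^2/2}$. Integrating gives $E(W^2)\le4\log n+2\le4\ell_n$. It remains to prove that $N\le\sqrt{3\ell_n}\,W$.

Let $u$ be concave. For $h>0$, the set $\{u>h\}$ is a run or is empty, and $\{u<-h\}$ is a union of at most two runs. Since $u=\int_0^\infty(\mathbf 1_{u>h}-\mathbf 1_{u<-h})\,dh$,
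\[
|\ip Zu|\le\sqrt3\,W\int_0^\infty\xi(|u|>h)^{1/2}\,dh .
\]
List the values $|u_i|$, each repeated $n_i$ times, as $u^*_1\ge\dots\ge u^*_n$. The integral equals
\[
\frac1{\sqrt n}\sum_{k=1}^nu_k^*\big(\sqrt k-\sqrt{k-1}\big)\le\|u\|\Big(\sum_{k=1}^n\frac1k\Big)^{1/2}\le\|u\|\sqrt{\ell_n}. \qedhere
\]
\end{proof}

The second lemma is the standard Gaussian shift inequality.

\begin{lemma}\label{lem:shift}
Let $\Pr_f$ be the law of $f+Z/\lambda$. For every Borel set $\mathcal E$ and all vectors $f,g$,
\[
{\Pr}_f(\mathcal E)\ge\Phi\big(\Phi^{-1}({\Pr}_g(\mathcal E))-\lambda\|f-g\|\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We may assume $f\ne g$. By the Neyman--Pearson lemma, among the sets with a given $\Pr_g$-probability, the $\Pr_f$-probability is smallest for a half-space $\{y:\ip{y-g}{f-g}\le c\}$. For such a half-space the two sides are equal.
\end{proof}

\end{document}
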